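# Gradient-Free Distributed Online Optimization of Convex Sums: Nearly Tight Dynamic Regret in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ agents on a strongly connected digraph tracks the minimizer of a time-varying sum of Lipschitz functions on $\mathbb R^p$. Each agent sees two values of its own function per time-step. Pang and Hu gave a dynamic regret bound of order $\omega^{1/3}T^{2/3}$, where $\omega$ is the minimizer path length, by an argument that needs only the sum to be convex. We study the best possible regret of each agent in that generality. We prove an upper bound in terms of graph distances, using one algorithm that knows the graph, $T$ and $\omega$. We also prove a lower bound for all algorithms on the unit ball, valid when $p$ is at least of order $\ln(2NT)$ divided by the square of the normalized bound. The two differ by a factor $O(\ln 2N)$, and by a constant on undirected graphs. On an explicit family of digraphs, for a range of dimensions and horizons that grows polynomially with $N$, an agent's optimal regret is $\Theta(N(1+\omega)^{1/3}T^{2/3})$. It drops to $O(N\sqrt{(1+\omega)T})$ if the local functions are convex, or if every edge is reversed.

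## I. Introduction

In distributed online optimization, each agent is judged by the sum of all local objective functions, although it observes only its own. Pang and Hu [1] studied this problem on digraphs when only function values are revealed. For a surplus-based method with Gaussian smoothing, they gave a dynamic regret bound of order $\omega^{1/3}T^{2/3}$.

The exponent $2/3$ comes from one step of their proof, where each smoothed local gradient is moved to the network average at a cost inversely proportional to the smoothing parameter. Convexity is applied only after this step. With a common smoothing parameter, the argument therefore needs only the *global* function to be convex. We ask how far the bound can be improved for such *convex sums*, and whether convexity of the local functions makes any difference to an optimal algorithm.

*Related Works:* For convex local functions, square-root rates are well established. The work in [2] obtains them for dynamic regret with gradients, and [3] obtains $O(\sqrt{p(1+\omega)T})$ for one agent with two-point feedback. Delay-dependent multi-agent bounds appear in [4]. The nearly optimal dependence on the spectral gap was found in [5], and feedback delays were added in [6]. The network lower bounds in [5], [6], like the offline ones in [7], use convex local functions on specially chosen graphs.

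Convex sums of nonconvex functions arise, for instance, when agents disguise their objectives for privacy [8]. In the smooth offline case, [8] proves convergence and [9] obtains nearly optimal rates without local convexity. We know of no earlier regret lower bound, valid for all algorithms, that separates convex sums from convex local functions.

*Contributions:* The functions are fixed in advance, and the agents know the graph, $T$ and $\omega$.

1). We prove a lower bound for every agent of every strongly connected digraph, on the unit ball in sufficiently high dimension (Theorem 2). Its main ingredient is a decomposition in which a small group of agents holds the only usable evidence about the minimizer, but never learns in time where to look for it.

2). We give one algorithm that meets this bound for all agents simultaneously, up to a factor $O(\ln 2N)$. The factor is constant on undirected graphs, and on every digraph after summing over agents (Theorem 1 and Corollary 1).

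3). We exhibit digraphs on which the exponents of [1] are optimal for convex sums over a polynomial range of horizons and dimensions. On the same digraphs, either local convexity or reversal of the edges restores the square-root rate (Corollary 2). This comparison concerns the exponents of $\omega$ and $T$ only. On a fixed network with $T\to\infty$, Theorem 1 improves both exponents to $1/2$.

*Notations:* $\mathbb B$ is the closed Euclidean unit ball of $\mathbb R^p$, and $\Pi_\Omega$ is the projection onto $\Omega$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Problem Formulation and Preliminaries

### A. Problem Definition

At time-step $t=1,\dots,T$, agent $j\in\mathcal V=\{1,\dots,N\}$ has a local function $f_j^t:\mathbb R^p\to\mathbb R$. The global function is $f^t=\sum_jf_j^t$. The constraint set $\Omega\subseteq\mathbb B$ is convex and compact with nonempty interior. Fix a budget $\omega\in[0,T-1]$.

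**Assumption 1.** The functions are fixed before the run. Each $f_j^t$ is 1-Lipschitz and each $f^t$ is convex. Some choice of minimizers $x_t^\star\in\arg\min_\Omega f^t$ satisfies $\sum_{t<T}\|x_{t+1}^\star-x_t^\star\|\le\omega$.

**Assumption 2.** The agents communicate over a fixed, strongly connected digraph.

Let $d(i,j)$ be the length of a shortest directed path from $i$ to $j$. For nonempty sets, let $d(A,J)=\min_{a\in A,j\in J}d(a,j)$.

At step $t$, agent $j$ chooses a decision $x_t^j\in\Omega$ and a probe in $\mathbb R^p$. We call both points *queries*. It receives the values of $f_j^t$ at its queries. It then sends arbitrary messages to its out-neighbors, which arrive before step $t+1$. The agents may share a random seed. Our lower bounds use the following consequence of this protocol.

**(C)** The queries of agent $i$ at step $t$ are determined by the seed and the functions $f_j^s$ with $s\le t-\max\{1,d(j,i)\}$.

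The dynamic regret of agent $i$ and its minimax value are
$$
\mathbf R_i(T)=\sum_{t=1}^T\big(f^t(x_t^i)-f^t(x_t^\star)\big),\qquad
\mathcal R_i=\inf_{\text{algorithms}}\ \sup_{\text{Assumption 1}}\mathbf E[\mathbf R_i(T)].
$$
We always have $0\le\mathbf R_i(T)\le2NT$.

### B. Preliminaries

Set $\tau=T/(1+\omega)\ge1$ and $\varphi(s)=\min\{1,\sqrt{s/\tau}\}$. The function $\varphi$ is nondecreasing and subadditive. Define
$$
P_i^{\rm in}=\frac1N\sum_j\varphi(d(j,i)),\qquad P_i^{\rm out}=\frac1N\sum_j\varphi(d(i,j)),
$$
$$
Q_i=\min_{b=0,1,\dots}\Big\{\varphi(b)+\frac{|\{j:d(i,j)>b\}|}{N}\Big\}.
$$
Thus $Q_i$ balances the cost of waiting $b$ steps for a broadcast from $i$ against the fraction of agents it fails to reach. Since $\varphi\le1$, we have $P_i^{\rm out}\le Q_i$.

Two further quantities depend on the whole network:
$$
\Gamma=\min_{\ell\in\mathcal V}\big(P_\ell^{\rm in}+Q_\ell\big),\qquad
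\Lambda=\max_{\emptyset\ne A,J\subseteq\mathcal V}\min\Big\{\frac{|A|}N\varphi(d(A,J)),\ \frac{|J|}N\Big\}.
$$
Our normalized upper and lower bounds are
$$
\Phi_i=\varphi(1+p/N)+P_i^{\rm in}+\Gamma,\qquad
\Psi_i=\varphi(1+p/N)+P_i^{\rm in}+\Lambda .
$$

**Lemma 1.** Under Assumption 2,

1. $\Gamma\le P_\ell^{\rm in}+2P_\ell^{\rm out}+3\Lambda$ for every agent $\ell$;
2. $\Gamma\le C\Lambda\ln(2N)$.

*Proof:* The argument is given in Appendix A. $\square$

For a 1-Lipschitz function $h$, let $h_\mu(z)$ be its average over $z+\mu\mathbb B$.

**Lemma 2** (see [10], [11])**.** The function $h_\mu$ is differentiable and 1-Lipschitz, satisfies $|h_\mu-h|\le\mu$, and is convex if $h$ is. For $\xi$ uniform on the unit sphere, the vector
$$
g=\frac p{2\mu}\big(h(z+\mu\xi)-h(z-\mu\xi)\big)\xi
$$
satisfies $\mathbf E[g]=\nabla h_\mu(z)$ and $\mathbf E\|g\|^2\le2p$.

The last bound needs no convexity. The difference quotient is an odd 1-Lipschitz function of $\xi$, so the Poincaré inequality on the sphere bounds its second moment by $1/(p-1)$. The case $p=1$ is immediate.

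## III. Online Gradient-Free Anchored Descent

Fix a ball $x^\circ+r_0\mathbb B\subseteq\Omega$, and put
$$
\mu=r_0/T,\qquad \Omega'=(1-1/T)\Omega+x^\circ/T,\qquad u_t=(1-1/T)x_t^\star+x^\circ/T .
$$
Then $\Omega'+\mu\mathbb B\subseteq\Omega$, and $(u_t)$ has path length at most $\omega$. For every $z$,
$$
f^t(z)-f^t(x_t^\star)\le f_\mu^t(z)-f_\mu^t(u_t)+4N/T. \tag{1}
$$

**One learner.** A learner is specified by a leader $\ell$, a set $S$ of reporters, integer lags $b_j\ge d(\ell,j)$, and a probability $\pi>0$. We require $a_j:=\max\{1,d(j,\ell)\}\le\tau$ for $j\in S$. The leader maintains points $z_t\in\Omega'$, with $z_t=x^\circ$ for $t\le0$.

At step $t$, each reporter $j$ independently *serves* the learner with probability $\pi$. When serving, it draws a fresh uniform unit vector $\xi$, decides $z_{t-b_j}+\mu\xi$, probes $z_{t-b_j}-\mu\xi$, and reports
$$
g_j^t=\frac p{2\mu\pi}\Big(f_j^t(z_{t-b_j}+\mu\xi)-f_j^t(z_{t-b_j}-\mu\xi)\Big)\xi .
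$$
Otherwise, and for $t\notin[1,T]$, we set $g_j^t=0$. At the start of step $t$, the leader computes
$$
z_t=\Pi_{\Omega'}\bigg[\frac{\sum_{r\ge1}\kappa_rz_{t-r}-G_t}{\sum_{r\ge1}\kappa_r}\bigg],\qquad G_t=\sum_{j\in S}g_j^{t-a_j}, \tag{2}
$$
where
$$
\kappa_r=\sqrt{Np\tau/\pi}\;\mathbf 1\{r=1\}+\sqrt{\tau/r}\,\Big(|\{j\in S:a_j=r\}|+2|\{j\in S:b_j=r\}|\Big).
$$
Relaying along shortest paths delivers all iterates and reports in time. The idea of averaging stale iterates to tolerate delays appears in [12].

**The full algorithm.** Let $\ell$ attain $\Gamma$, and put $\gamma=\varphi(1+p/N)+\Gamma$, so that $\gamma^2\tau\ge1$. If $\gamma\ge1$, all agents decide $x^\circ$ throughout. Otherwise, define
$$
b^{(k)}=\lceil4^k\gamma^2\tau\rceil,\qquad S=\{j:\ d(\ell,j)\le b^{(0)},\ d(j,\ell)\le\tau\}.
$$
Run learners $k=0,1,\dots$, up to the first $k$ with $b^{(k)}\ge N$. All have leader $\ell$ and reporters $S$. Learner $k$ uses the common lag $b_j=b^{(k)}$ and a probability $\pi_k\propto4^{-k}$, normalized so that $\sum_k\pi_k=1$. Write $w_t^k=z^k_{t-b^{(k)}}$ for its common query center.

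At each step, every reporter independently picks one learner with probabilities $(\pi_k)$ and serves it. An agent $i\notin S$ decides $w_t^k$, for the least $k$ with $b^{(k)}\ge d(\ell,i)$.

## IV. Minimax Analysis of the Dynamic Regret

### A. Upper Bound

**Lemma 3.** Let Assumptions 1 and 2 hold. For one learner, put $\bar g_j^t=\nabla f_{j,\mu}^t(z_{t-b_j})$ and
$$
M=\sqrt{\frac{Np}{\pi\tau}}+\sum_{j\in S}\Big(\sqrt{a_j/\tau}+2\sqrt{b_j/\tau}\Big).
$$
Then
$$
\mathbf E\sum_{t=1}^T\sum_{j\in S}\Big(\langle\bar g_j^t,z_{t-b_j}-u_t\rangle+\|z_t-z_{t-b_j}\|\Big)\le4TM .
$$

*Proof:* Continue (2) to time $2T$, and extend $(u_t)$ as a constant before time $1$ and after time $T$. Put $\bar g_j^t=0$ for $t\notin[1,T]$.

**Step 1.** A pathwise inequality.

Let $V_t=\|z_t-u_t\|^2\le4$. The projection inequality gives
$$
\langle G_t,z_t-u_t\rangle\le\frac12\sum_r\kappa_r\Big(\|z_{t-r}-u_t\|^2-V_t-\|z_t-z_{t-r}\|^2\Big).
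$$
We have $\|z_{t-r}-u_t\|^2\le V_{t-r}+4\|u_t-u_{t-r}\|$. Moreover, $\sum_t(V_{t-r}-V_t)\le4r$ and $\sum_t\|u_t-u_{t-r}\|\le r\omega$. Since $\sum_rr\kappa_r=\tau M$, summation yields
$$
\sum_{t=1}^{2T}\Big(\langle G_t,z_t-u_t\rangle+\frac12\sum_r\kappa_r\|z_t-z_{t-r}\|^2\Big)\le2(1+\omega)\tau M=2TM. \tag{3}
$$

**Step 2.** The noise.

Let $\mathcal F_s$ be generated by the draws of each reporter $j$ at the steps $t\le s-a_j$. By induction, $z_s$ is $\mathcal F_s$-measurable. Given $\mathcal F_{s-1}$, the reports in $G_s$ are independent, and the sum of their means is $\bar G_s=\sum_j\bar g_j^{s-a_j}$. Hence $G_s-\bar G_s$ is conditionally centered, with second moment at most $2Np/\pi$.

Split $z_s-u_s=(z_{s-1}-u_s)+(z_s-z_{s-1})$. The first part contributes zero in expectation, and Young's inequality on the second gives
$$
\mathbf E\langle\bar G_s-G_s,z_s-u_s\rangle\le\frac12\sqrt{\frac{Np\tau}\pi}\,\mathbf E\|z_s-z_{s-1}\|^2+\sqrt{\frac{Np}{\pi\tau}}. \tag{4}
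$$

**Step 3.** The delays.

Put $s=t+a_j\le2T$. Since $\|\bar g_j^t\|\le1$, the $(j,t)$ summand of the lemma is at most
$$
\langle\bar g_j^t,z_s-u_s\rangle+\|z_s-z_{s-a_j}\|+2\|z_t-z_{t-b_j}\|+\|u_s-u_t\|.
$$
The first terms sum to $\sum_s\langle\bar G_s,z_s-u_s\rangle$. For each $j$, the last terms sum to at most $a_j\omega\le T\sqrt{a_j/\tau}$.

Bound each displacement $v$ over a lag $r\ge1$ by $\|v\|\le\frac12\sqrt{\tau/r}\,\|v\|^2+\frac12\sqrt{r/\tau}$. By the choice of $\kappa_r$, the resulting squares and those in (4) are covered by the squares in (3). The remaining terms total at most $2TM$, which proves the lemma. $\square$

**Theorem 1.** Let Assumptions 1 and 2 hold.

1. The full algorithm satisfies $\mathbf E[\mathbf R_i(T)]\le CNT\,\Phi_i$ for all agents $i$ simultaneously.
2. If every $f_j^t$ is convex, then for any given agent $i$, a single learner achieves
$$
\mathbf E[\mathbf R_i(T)]\le CNT\big(\varphi(1+p/N)+P_i^{\rm in}+P_i^{\rm out}\big).
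$$

*Proof:* For 1), we may assume $\gamma<1$.

**Step 1.** Regret of the query centers.

The integer $b$ attaining $Q_\ell$ satisfies $\varphi(b)\le\gamma<1$, so $b\le b^{(0)}$. Hence $|\mathcal V\setminus S|\le N(Q_\ell+P_\ell^{\rm in})\le N\gamma$. All reports to learner $k$ at step $t$ estimate gradients at the same point. Convexity of the sum therefore gives
$$
f_\mu^t(w_t^k)-f_\mu^t(u_t)\le\sum_{j\in S}\langle\nabla f_{j,\mu}^t(w_t^k),w_t^k-u_t\rangle+2N\gamma .
$$
We have $\pi_k\ge\frac344^{-k}$ and $b^{(k)}\le2\cdot4^k\gamma^2\tau$. Also $\sqrt{p/(N\tau)}\le\gamma$ and $\sum_{j\in S}\sqrt{a_j/\tau}\le N\gamma$. Thus $M\le5\cdot2^kN\gamma$. By Lemma 3, (1) and $T\gamma\ge1$,
$$
\mathbf E\sum_{t=1}^T\big(f^t(w_t^k)-f^t(x_t^\star)\big)\le26\cdot2^kNT\gamma. \tag{5}
$$

**Step 2.** Regret of the agents.

A reporter picks its learner independently of the current centers. Since $\sum_k\pi_k2^k\le2$, its expected regret is at most $52NT\gamma+NT\mu\le CNT\gamma$.

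Suppose that $i\notin S$ follows learner $k$. If $k\ge1$, then $d(\ell,i)>4^{k-1}\gamma^2\tau$. Combining (5) with the bound $2NT$ shows that, for any $k$, its expected regret is at most $CNT(\gamma+\varphi(d(\ell,i)))$. Averaging the triangle inequality over intermediate agents gives
$$
\varphi(d(\ell,i))\le P_\ell^{\rm out}+P_i^{\rm in}\le\Gamma+P_i^{\rm in}.
$$
This proves 1).

For 2), we may assume $p/N\le\tau$. Take $\ell=i$, $\pi=1$ and $b_j=d(i,j)$. Let $S$ contain the agents whose distances to and from $i$ are both at most $\tau$. Agent $i$ then decides within distance $\mu$ of $z_t$.

For $j\in S$, local convexity bounds $f_{j,\mu}^t(z_t)-f_{j,\mu}^t(u_t)$ by the $(j,t)$ summand of Lemma 3. At most $N(P_i^{\rm in}+P_i^{\rm out})$ agents lie outside $S$, and each contributes at most $2$ per step. Lemma 3 and (1) complete the proof. $\square$

**Remark 1.** On a digraph of diameter $\Delta$, part 1) gives regret $O(N\sqrt{(1+\Delta+p/N)(1+\omega)T})$. The term $\Gamma$ is the price of having to query each function before it disappears. If entire functions could be forwarded, agent $i$ could make all evaluations itself with $b_j=0$, and Lemma 3 would give its bound without $\Gamma$.

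### B. Lower Bound

From now on, $\Omega=\mathbb B$ and $m=\lfloor\tau\rfloor$. A *block* is a family of functions $h_j^t:\mathbb B\to[-10,10]$, for $j\in\mathcal V$ and $t\le m$, with the following properties:

- each $h_j^t$ is 10-Lipschitz;
- the sums $\sum_jh_j^t$ are convex and have a common minimizer $u$ with $\|u\|\le1/2$.

We call $\delta$ *unavoidable for agent $i$* if, for every algorithm whose queries lie in $\mathbb B$, some block gives agent $i$ expected regret at least $\delta Nm$.

**Lemma 4.** If $\delta$ is unavoidable for agent $i$, then $\mathcal R_i\ge\delta NT/200$.

*Proof:* We use a perspective extension, as in [13]. Put $\nu(x)=\max\{1,\|x\|\}$. For a block function $h$, define
$$
F_h(x,s)=s\,h(x/s)+20(s-1)\quad\text{for }s\ge\nu(x),\qquad \hat h(x)=F_h(x,\nu(x)).
$$
The function $s\,h(x/s)$ is 10-Lipschitz in $x$ and 20-Lipschitz in $s$. Hence $\hat h$ is 50-Lipschitz and $F_h$ is nondecreasing in $s$. Therefore
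$$
\sum_j\hat h_j^t(x)=\min_{s\ge\nu(x)}\sum_jF_{h_j^t}(x,s).
$$
This is a partial minimum of a jointly convex function over a convex set, so it is convex. Moreover, $\hat h=h$ on $\mathbb B$, and one query to $h$ in $\mathbb B$ simulates any query to $\hat h$.

Given an algorithm, concatenate $\lfloor1+\omega\rfloor$ blocks, using the functions $\hat h_j^t/50$. Choose them one at a time. With the earlier blocks fixed, the algorithm acts on the next block as a randomized algorithm, so the hypothesis supplies a hard block. These choices do not depend on the realized seed.

The blocks occupy between $T/4$ and $T$ steps. Fill the remaining steps with $f_j^t(x)=\|x-u\|$, where $u$ is the last minimizer. Each change of block moves the minimizer by at most $1$, so Assumption 1 holds. The expected regret is at least $\delta N(T/4)/50$. $\square$

The next lemma is the heart of the paper. The agents in a set $A$ can locate a valley of the global function, but their local functions conceal the part of its slope that leads to the minimizer. The missing slope is small, so a small set $J$ can carry it. However, the functions held by $J$ vanish on the side away from the valley, and the valley changes before its location can reach $J$.

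Hiding random orthogonal directions and flattening functions near zero are familiar devices in oracle lower bounds [14], [15]. Here the flattening is applied to some local functions and undone by others.

**Lemma 5.** If $p\Lambda^2\ge C\ln(2NT)$, then $\Lambda/768$ is unavoidable for every agent.

*Proof:* Let $A,J$ attain $\Lambda$. As $\Lambda>0$, these sets are disjoint and $D=d(A,J)\ge1$. Put
$$
\epsilon=\frac1{12}\min\Big\{\varphi(D),\frac{|J|}{|A|}\Big\}=\frac{N\Lambda}{12|A|},\qquad\theta=\frac\epsilon6,\qquad K=\Big\lceil\frac mD\Big\rceil .
$$
Then $\epsilon\ge\Lambda/12$ and $\theta\le1/72$. Since $K\le2/\varphi(D)^2$, we have $K\epsilon^2\le1/72$. The hypothesis then gives $K+1\le p/2$.

**Step 1.** Construction.

Divide the block into $K$ stages of $D$ steps, the last possibly shorter. Draw a uniformly random orthonormal family $v_0,\dots,v_K$, and set
$$
u=\frac{v_0}4+\epsilon\sum_{l=1}^Kv_l,\qquad u_k^-=\epsilon\sum_{l=1}^kv_l,\qquad u_k^+=u-u_k^- .
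$$
The norms of $u$ and $u_k^+$ are nonrandom and lie in $[1/4,1/2]$.

Let $\chi(s)=\max\{-\theta,\min\{\theta,s\}\}$. Let $\psi(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. Then $\psi$ is convex and $\psi(s)\ge s$. Its derivative takes values in $[0,1]$ and is $\frac12$-Lipschitz. On $\mathbb B$, define
$$
\alpha_k(x)=5-\frac6\epsilon\langle v_k,x\rangle,\qquad\beta(x)=\|x-u\|^2,\qquad\tilde\beta_k(x)=\beta(x)+2\chi(\langle u_k^+,x\rangle),
$$
$$
H_k=\epsilon\big[\alpha_k+\psi(\beta-\alpha_k)\big],\qquad\tilde H_k=\epsilon\big[\alpha_k+\psi(\tilde\beta_k-\alpha_k)\big].
$$
During stage $k$, the local functions are
$$
h_j^t=\tilde H_k\quad(j\in A),\qquad h_j^t=\frac{|A|}{|J|}(H_k-\tilde H_k)\quad(j\in J),\qquad h_j^t=0\quad\text{otherwise}.
$$

**Step 2.** These functions form a block.

Their sum is $|A|H_k$. It is convex because $\alpha_k$ is affine, $\beta$ is convex, and $\psi$ is convex and nondecreasing. Since $\alpha_k(u)=-1$,
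$$
H_k(u)=0,\qquad H_k(x)\ge\epsilon\|x-u\|^2. \tag{6}
$$
Thus $u$ is the unique minimizer at every step.

Almost everywhere, $\|\nabla\alpha_k\|=6/\epsilon$, $\|\nabla\beta\|\le3$ and $\|\nabla(\tilde\beta_k-\beta)\|\le1$. The gradient of $H_k/\epsilon$ is a convex combination of $\nabla\alpha_k$ and $\nabla\beta$, and likewise for $\tilde H_k$ with $\tilde\beta_k$. So both functions are 6-Lipschitz.

Their difference is much flatter. We have
$$
\frac{\nabla(H_k-\tilde H_k)}\epsilon=\big(\psi'(\beta-\alpha_k)-\psi'(\tilde\beta_k-\alpha_k)\big)\nabla(\beta-\alpha_k)+\psi'(\tilde\beta_k-\alpha_k)\nabla(\beta-\tilde\beta_k).
$$
Since $|\tilde\beta_k-\beta|\le2\theta$, the right side has norm at most $\theta(3+6/\epsilon)+1\le3$. Hence $H_k-\tilde H_k$ is $3\epsilon$-Lipschitz. Also $|H_k-\tilde H_k|\le2\epsilon\theta$ and $0\le H_k\le9$. As $\epsilon|A|/|J|\le1/12$, all requirements of a block hold.

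**Step 3.** What the agents observe.

First, if $|\langle v_k,x\rangle|\le\theta$, then $\alpha_k(x)\ge4$, while $\beta(x),\tilde\beta_k(x)\le3$. Consequently,
$$
H_k(x)-\tilde H_k(x)=0. \tag{7}
$$
Second, put $\beta_k^0(x)=\|x-u_k^-\|^2+\|u_k^+\|^2$, which depends only on $v_1,\dots,v_k$. By orthogonality, $\beta(x)=\beta_k^0(x)-2\langle u_k^+,x\rangle$. So if $|\langle u_k^+,x\rangle|\le\theta$, then
$$
\tilde\beta_k(x)=\beta_k^0(x),\qquad\beta(x)\ge\frac1{16}-2\theta\ge\frac1{32}. \tag{8}
$$

Fix the seed, and consider a *reference run* of the algorithm. In stage $k$ of this run, the agents in $A$ hold $\epsilon[\alpha_k+\psi(\beta_k^0-\alpha_k)]$, and all other agents hold zero. Every stage-$k$ query of the reference run is a function of $v_1,\dots,v_k$. Since $d(A,J)=D$ and a stage lasts at most $D$ steps, (C) shows that the stage-$k$ queries of $J$ are functions of $v_1,\dots,v_{k-1}$ alone.

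Let $\mathcal E$ be the event that, in every stage $k$ of the reference run,

- every query $x$ satisfies $|\langle u_k^+,x\rangle|\le\theta$;
- every query $x$ by an agent of $J$ also satisfies $|\langle v_k,x\rangle|\le\theta$.

Given $v_1,\dots,v_k$, the vector $u_k^+$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $p/2$. The same holds for $v_k$ given $v_1,\dots,v_{k-1}$. By the spherical cap bound [16, Lemma 2.2], each of the at most $4Nm$ conditions fails with probability at most $2\exp(-p\theta^2/4)$. The hypothesis therefore gives $\Pr(\mathcal E)\ge1/2$.

**Step 4.** The regret.

On $\mathcal E$, (7) and (8) show that the true and reference functions agree at every query of the reference run. By induction on time, the two runs coincide. Decisions are queries, so by (6) and (8), every agent pays at least $|A|\epsilon/32$ at every step.

Regret is nonnegative outside $\mathcal E$. Its expectation over the orthonormal family and the seed is thus at least $m|A|\epsilon/64=Nm\Lambda/768$. For any given agent, some fixed family does at least as well as this average. $\square$

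The other terms of $\Psi_i$ need only convex local functions. Put
$$
P_i'=\frac1N\sum_j\varphi(\max\{1,d(j,i)\}).
$$

**Lemma 6.** For every agent $i$,

1. $P_i'/10$ is unavoidable if $p(P_i')^2\ge16$;
2. $\varphi(p/N)/2048$ is unavoidable if $p\,\varphi(p/N)^2\ge C\ln(2NT)$.

*Proof:* The argument is given in Appendix B. $\square$

**Theorem 2.** Let $\Omega=\mathbb B$ and let Assumption 2 hold. If
$$
p\,\Psi_i^2\ge C\ln(2NT), \tag{9}
$$
then $\mathcal R_i\ge cNT\,\Psi_i$.

*Proof:* We have $\Psi_i\le\varphi(p/N)+2P_i'+\Lambda$. So one of $\varphi(p/N)$, $P_i'$ and $\Lambda$ is at least $\Psi_i/4$. By (9), that quantity meets its hypothesis in Lemma 5 or Lemma 6. Now apply Lemma 4. $\square$

Since $\Psi_i\ge\tau^{-1/2}$, condition (9) holds for all agents of all strongly connected digraphs once $p\ge C\tau\ln(2NT)$.

**Corollary 1.** Let $\Omega=\mathbb B$, let Assumption 2 hold, and suppose that (9) holds for all agents. Then
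$$
\frac{cNT\,\Phi_i}{\ln(2N)}\le\mathcal R_i\le CNT\,\Phi_i\quad\text{for every }i,\qquad\sum_i\mathcal R_i\asymp NT\sum_i\Phi_i .
$$
Moreover, $\mathcal R_i\asymp NT\,\Phi_i$ whenever $P_i^{\rm out}\le P_i^{\rm in}$. This includes every agent of an undirected graph.

*Proof:* By Theorems 1 and 2, it suffices to compare $\Phi_i$ with $\Psi_i$. Lemma 1-2) gives the first claim. Lemma 1-1) gives $\Phi_i\le3\Psi_i+2P_i^{\rm out}$. The other claims follow from this and $\sum_iP_i^{\rm out}=\sum_iP_i^{\rm in}$. $\square$

**Remark 2.** Lemma 5 does not rely on the restriction to two queries. If each agent makes $q$ adaptive queries per step, only the union bound changes, and $\ln(2NT)$ becomes $\ln(2qNT)$. Even a full finite-difference gradient at every step therefore leaves the term $\Lambda$ in place.

## V. A Separating Example

Fix $\rho\in(1/4,1/2)$ and put $\lambda=\rho/(1-2\rho)>1/2$. In this section, constants may depend on $\rho$.

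The digraph $\mathcal G_n$ has layers $\mathcal V_0=\{1\},\mathcal V_1,\dots,\mathcal V_n$, with $|\mathcal V_k|=\lceil(n/k)^{1+\lambda}\rceil$ for $k\ge1$. Every agent sends to agent 1 and to all agents of the next layer, if there is one. Thus agent 1 hears from everyone in one step, while its own messages need $k$ steps to reach $\mathcal V_k$.

**Corollary 2.** Let $\Omega=\mathbb B$, $n\ge4\tau^{1-2\rho}$ and $C\tau^{2\rho}\ln(2NT)\le p\le N$. On $\mathcal G_n$,
$$
\mathcal R_1\asymp N(1+\omega)^\rho\,T^{1-\rho},
$$
and the lower bound holds for every agent. In contrast, agent 1 can achieve expected regret $O(N\sqrt{(1+\omega)T})$ in each of the following cases:

1. on $\mathcal G_n$, when the local functions are convex;
2. on $\mathcal G_n$ with all edges reversed, under Assumption 1 alone.

*Proof:* We have $N\asymp n^{1+\lambda}$ and $|\mathcal V_k|/N\asymp k^{-1-\lambda}$ for $k\ge1$. Let $b=\lceil\tau^{1-2\rho}\rceil$. Then $2b\le n$ and $\varphi(b)\asymp b^{-\lambda}\asymp\tau^{-\rho}$.

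Since $p\le N$, both $\varphi(1+p/N)$ and $P_1^{\rm in}$ are $O(\tau^{-1/2})$. Also $Q_1\le\varphi(b)+Cb^{-\lambda}$. Hence $\Phi_1\le C\tau^{-\rho}$.

Take $A=\mathcal V_1$ and $J=\mathcal V_{b+1}\cup\dots\cup\mathcal V_{2b}$. Then $|A|\ge cN$, $|J|\ge cNb^{-\lambda}$ and $d(A,J)=b$. So $\Lambda\ge c\tau^{-\rho}$, and (9) holds for every agent. Theorems 1 and 2 give the stated rate.

Finally,
$$
P_1^{\rm out}\le C\tau^{-1/2}\sum_{k\ge1}k^{-1/2-\lambda}\le C\tau^{-1/2}.
$$
Case 1) now follows from Theorem 1-2). Reversing the edges exchanges $P_1^{\rm in}$ and $P_1^{\rm out}$, and makes $Q_1\le\varphi(1)$. Case 2) follows from Theorem 1-1). $\square$

For $\rho=1/3$ and $p=N$, the corollary gives
$$
\mathcal R_1\asymp N(1+\omega)^{1/3}T^{2/3}\qquad\text{whenever}\quad\frac T{1+\omega}\le c\Big(\frac N{\ln(2NT)}\Big)^{3/2}.
$$
Throughout this range, no algorithm for convex sums on $\mathcal G_n$ can improve the exponents in [1].

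## VI. Conclusions

Under the dimension condition (9), we have determined each agent's minimax dynamic regret for convex sums on the unit ball, up to a factor $O(\ln 2N)$ on digraphs and a constant on undirected graphs. With convex local functions, an agent that receives stale iterates still supplies useful information. With only a convex sum, it is nearly optimal either to wait for that agent or to discard its reports. Two questions remain open here: the rate when (9) fails, and the logarithmic gap for individual agents of general digraphs.

## Appendix

### A. Proof of Lemma 1

We first show that if a set $A$ of at least $\delta N$ agents satisfies $\varphi(d(\ell,a))\le s$ for all $a\in A$, then
$$
Q_\ell\le s+\Lambda/\delta+\Lambda. \tag{10}
$$
Let $J=\{j:\varphi(d(\ell,j))>s+\Lambda/\delta\}$. If $J$ is nonempty, subadditivity gives $\varphi(d(A,J))>\Lambda/\delta$. The definition of $\Lambda$ then forces $|J|\le\Lambda N$. Taking $b=\max_{j\notin J}d(\ell,j)$ proves (10).

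For 1), Markov's inequality allows $\delta=1/2$ and $s=2P_\ell^{\rm out}$ in (10).

For 2), we may assume $\Lambda<1/10$, because $\Gamma\le2$. Put $D=100\Lambda^2\tau$ and $R=D\log_2N$. By the definition of $\Lambda$,
$$
|A|,|J|\ge N/10\quad\Longrightarrow\quad d(A,J)\le D. \tag{11}
$$
We claim that some agent $\ell$ has at least $N/10$ agents in both its out-ball and its in-ball of radius $R$. The proof is a region-growing argument in the style of [17].

Suppose the claim fails. Since (11) is invariant under edge reversal, we may assume that the set $U$ of agents whose out-balls have fewer than $N/10$ elements satisfies $|U|\ge N/2$. For $A\subseteq U$, let $A^+=\{j\in U:d(A,j)\le D\}$, with $\emptyset^+=\emptyset$. We grow $A$ from the empty set while maintaining $|A^+|\le2|A|$.

While $|A|<N/10$, choose $v\in U\setminus A^+$ and let
$$
B_l=\{j\in U\setminus A^+:d(v,j)\le lD\}.
$$
Some integer $0\le l\le\log_2N$ satisfies $|B_{l+1}|\le2|B_l|$. Add $B_l$ to $A$. Every new element of $A^+$ lies in $B_{l+1}$, so the invariant persists.

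Each addition has between $1$ and fewer than $N/10$ elements, so the process ends with $N/10\le|A|<N/5$. Then $J=U\setminus A^+$ has more than $N/10$ elements and $d(A,J)>D$. This contradicts (11) and proves the claim.

Applying (10) to the out-ball of $\ell$ gives $Q_\ell\le\varphi(R)+11\Lambda$. Now let $J$ be the in-ball of $\ell$, and order all agents as $j_1,\dots,j_N$ by decreasing distance to $J$. Since $|J|/N>\Lambda$, the choice $A=\{j_1,\dots,j_k\}$ gives $\varphi(d(j_k,J))\le N\Lambda/k$. Therefore
$$
P_\ell^{\rm in}\le\varphi(R)+\Lambda(1+\ln N).
$$
Since $\varphi(R)\le10\Lambda\sqrt{\log_2N}$, part 2) follows. $\square$

### B. Proof of Lemma 6

In both parts, $u$ is uniform on $\{\pm1/(2\sqrt p)\}^p$.

For 1), put $a_j=\max\{1,d(j,i)\}$ and give coordinate $k$ the date $t_k=\lceil km/p\rceil$. Define
$$
W_j^t=\{k:t\le t_k<t+a_j\},\qquad h_j^t(x)=\|(x-u)_{W_j^t}\|,
$$
where the subscript denotes restriction to those coordinates. These functions form a block.

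By (C), the decision $x_t^i$ depends only on the seed and the coordinates of $u$ with $t_k<t$. It is therefore independent of $u_{W_j^t}$. Symmetry and the triangle inequality give $\mathbf E[h_j^t(x_t^i)]\ge\frac12\sqrt{|W_j^t|/p}$.

For $t\le\lceil m/2\rceil$, the window contains at least $\frac12\min\{a_j,m\}$ dates in $[1,m]$. Hence $|W_j^t|\ge\frac p2\varphi(a_j)^2-1$. The expected regret is at least
$$
\frac{Nm}4\Big(\frac{P_i'}{\sqrt2}-\frac1{\sqrt p}\Big)\ge\frac{NmP_i'}{10}.
$$

For 2), we adapt the testing argument of [18], truncating the losses so that they share a minimizer. Put $\eta=\varphi(p/N)/64$. With independent $\zeta_j^t\sim\mathcal N(0,I/p)$, define
$$
g_j^t=\eta u+\zeta_j^t,\qquad h_j^t(x)=\max\{0,\ \eta/8-\langle g_j^t,x\rangle\}.
$$
Let $\mathcal E$ be the event that $\|\zeta_j^t\|\le2$ and $\langle\zeta_j^t,u\rangle\ge-\eta/8$ for all $j,t$. On $\mathcal E$, all the functions vanish at $u$ and form a block. Gaussian tail bounds give $\Pr(\mathcal E^c)\le2Nm\exp(-p\eta^2/32)$. Since $\eta^2\ge64^{-2}/(NT)$, the hypothesis yields
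$$
\Pr(\mathcal E^c)\le(\eta/64)^2. \tag{12}
$$

Let $\Pi_j^t$ be the orthogonal projector onto the span of the two queries of agent $j$ at step $t$. Let $Y$ consist of the seed and all vectors $\Pi_j^tg_j^t$. Then $Y$ determines the run. By the chain rule, flipping coordinate $k$ of $u$ changes the law of $Y$ by Kullback–Leibler divergence
$$
\frac{\eta^2}2\,\mathbf E\Big[\sum_{j,t}\|\Pi_j^te_k\|^2\ \Big|\ u\Big],
$$
where $e_k$ is the $k$th standard basis vector. Each projector has rank at most two, so the average over $k$ is at most $\eta^2Nm/p\le64^{-2}$.

Let $\hat u=\mathbf E[u\mid Y]$. The number $2\sqrt p\,\mathbf E|\hat u_k|$ is the total variation distance between the laws of $Y$ given the two signs of coordinate $k$. By convexity of total variation and Pinsker's inequality, its average over $k$ is at most $1/64$. Since $|\hat u_k|\le1/(2\sqrt p)$, we obtain $\mathbf E\|\hat u\|^2\le1/256$. Hence $\mathbf E\langle u,x_t^i\rangle\le1/16$.

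Put $X=\sum_{j,t}(\eta/8-\langle g_j^t,x_t^i\rangle)$. As $\zeta_j^t$ is independent of $x_t^i$, we have $\mathbf E[X]\ge Nm\eta/16$ and $\mathbf E[X^2]\le(2Nm)^2$. On $\mathcal E$, the regret is at least $X$. By (12) and the Cauchy–Schwarz inequality, $\mathbf E[X\mathbf 1_{\mathcal E}]\ge Nm\eta/32$. The event $\mathcal E$ does not depend on the seed, so some block gives expected regret at least $Nm\eta/32$. $\square$
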